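\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{A\ignorespaces}
\numberwithin{equation}{section}
\setlist{nolistsep}
\allowdisplaybreaks

\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Poisson's Equation and the Possible Rates of Decay for Monotone Networks with an Absorbing State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Finite-buffer networks without external arrivals and epidemics on graphs give rise to stochastically monotone Markov chains with many components, a full state, and an absorbing empty state. We study such chains when they are generated by a monotone recursion in which each station has its own independent noise, used only while the station is busy. We show that Poisson's equation has uniformly bounded solutions for the busy indicators if and only if the busy probabilities decay exponentially, uniformly over the stations. Otherwise, starting from the full state, the supremum of the busy probabilities at time $n$ is at least $(2+o(1))/n$. Both facts follow from a sharp comparison with a Poisson branching process, which involves neither the size nor the geometry of the network. We prove the same dichotomy, with a lower bound of order $1/t$, for continuous time monotone particle systems with an absorbing empty state, bounded rates, and interactions of bounded size. For this class, the exponent in Holley's $t^{-d}$ criterion on $\mathbb{Z}^d$ is thereby lowered from $d$ to $1$.
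\end{abstract}

\section{Introduction}
In many models of queueing networks, epidemics, and spatial growth, adding work (or infection) to the initial state can only add to the work that is present later. Consider, for example, a finite or countable set $A$ of stations with buffers of size $M$, and let $X_n(a)$ be the number of jobs at station $a$ at time $n$. In period $n$, station $a$ can complete $Y_n(a)$ jobs and, if it is busy, it sends $R_n(a,b)$ new jobs to station $b$. Jobs that find a full buffer are lost, so that
\begin{align}
X_{n+1}(b)=\min\Big(M,\ [X_n(b)-Y_{n+1}(b)]^+ +\sum_{a\in A}I(X_n(a)>0)R_{n+1}(a,b)\Big).\label{eq:network}
\end{align}
Suppose that the vectors $(Y_n(a),R_n(a,\cdot))$ are independent over $n$ and $a$, with laws that depend only on $a$. Then $X=(X_n:n\geq0)$ is a Markov chain. Write $P$ for its transition kernel, and $P_x$ and $E_x$ for probability and expectation given $X_0=x$. The chain is \emph{stochastically monotone}, meaning that $Pf$ is non-decreasing whenever $f$ is bounded, measurable, and non-decreasing. It has a greatest state $\one$, in which all buffers are full, and a least state $\zero$, which is absorbing. The feedback may or may not keep the network busy forever.

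Given a reward function $r$, \emph{Poisson's equation} asks for a function $g$ such that
\begin{align}
(P-I)g=-r_c,\label{eq:poisson}
\end{align}
where $r_c=r-r(\zero)$. (Evaluating \eqref{eq:poisson} at $\zero$ shows that no other centering is possible.) A bounded solution satisfies
\begin{align}
E_x\sum_{j=0}^{n-1}r_c(X_j)=g(x)-E_xg(X_n),\label{eq:dynkin}
\end{align}
so its span, $\spn(g)=\sup g-\inf g$, bounds the effect of the initial state on the expected cumulative reward over every horizon.

\citet{GIa} prove that Poisson's equation has a non-decreasing solution for non-decreasing rewards, for several classes of stochastically monotone chains on the line. Their first argument assumes that $\sum_jE_xr_c(X_j)$ converges absolutely. Their second stops the sum at a regeneration time, and it covers every irreducible positive recurrent monotone chain on $\mathbb{Z}_+$ and every integrable non-decreasing reward, however slowly the chain converges; see also \citet{GIb}. Regeneration is of little use for a large network, because the time needed to empty all the stations grows with their number. One would like to know when \eqref{eq:poisson} has solutions whose span does not grow with the network. Exponential convergence is clearly enough, and it is natural to expect a larger class of networks that converge at summable polynomial rates.

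This paper shows that there are no such intermediate networks. We consider chains that, like \eqref{eq:network}, have a greatest state and an absorbing least state, and are generated by a monotone recursion in which the independent noise of a station is used only when that station is busy. Let $p(n)$ be the supremum, over the stations, of the $P_\one$-probability of being busy at time $n$, and let $\lambda=\limsup_np(n)^{1/n}$. Our main result is that
\begin{align}
p(n)\geq q_n(\lambda)\label{eq:main}
\end{align}
for every $n$, where $q_n(\lambda)$ is the probability that a Poisson branching process with offspring mean $\lambda$ survives for $n$ generations. This is best possible for every $n$ and every $\lambda\in(0,1]$. Since $q_n(1)\sim2/n$, the decay is either exponential or not summable. We also show that if the busy indicators have solutions of span at most $K$, then $p(n)$ decays exponentially on the time scale $9e^{K/2}$, and that the exponent $K/2$ is optimal. The recursion need not be local or spatially homogeneous. In continuous time, we obtain the same dichotomy, without sharp constants, for monotone systems with an absorbing empty state, bounded rates, and interactions of bounded size.

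The closest earlier result is due to \citet{Holley}. For translation invariant, finite range, attractive (that is, monotone) spin systems on $\mathbb{Z}^d$, he shows that convergence to equilibrium at rate $o(t^{-d})$ implies exponential convergence. His theorem needs no absorbing state, but the factor $t^d$ is the volume of the region that can influence a site by time $t$, so it depends on the geometry. When the empty state is absorbing, we replace $t^{-d}$ by $t^{-1}$, on every graph of bounded degree. Coalescing random walks show that this cannot be improved for $d\geq3$; see \citet{BG}. For monotone absorbing systems on $\mathbb{Z}^d$, \citet{Hartarsky} and \citet{BDM} prove exponential decay in the interior of the extinction region. Our results apply on its boundary, where they give the mean-field lower bound of order $1/t$ for the critical density. Bounds of this order are known for special models with a percolation structure, such as coalescing random walks \citep{BFGJK} and high-dimensional oriented percolation \citep{HHS}. To our knowledge, none was known for general monotone interactions. Our theorems do not cover systems with random external arrivals, and we show by example that the absorbing state cannot simply be dispensed with.

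The proof conditions on the recent noise and averages over the distant past. Each noise variable is then rarely used, and an inequality of \citet{Finner} shows that the resulting conditional probabilities fluctuate no more than a Poisson branching process does. The precise statements and their proofs are in Section \ref{sec2}.

\section{The Decay Results}\label{sec2}
We begin with an elementary criterion for solvability, then prove the comparison \eqref{eq:main}, and then turn to lattice systems in discrete and continuous time. Let $S$ be a measurable space with a partial order, a least element $\zero$, and a greatest element $\one$. Let $A$ be a non-empty finite or countable set of stations, and put $U_n=(U_n(a):a\in A)$, where the $U_n(a)$ are independent and uniform on $[0,1]$. We write $\Pr$ and $E$ for the associated probability and expectation. Suppose that
\begin{align*}
X_{n+1}=\Phi(X_n,U_{n+1})
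\end{align*}
for a measurable map $\Phi$ satisfying the following assumption.

\begin{assumption}\label{a1}
There exist measurable sets $B_a\subseteq S$ $(a\in A)$ such that
\begin{enumerate}[label=\alph*)]
\item $\Phi(\cdot,u)$ is non-decreasing and $\Phi(\zero,u)=\zero$, for each $u\in[0,1]^A$;
\item $r_a(x)=I(x\in B_a)$ is non-decreasing, with $r_a(\zero)=0$ and $r_a(\one)=1$;
\item if $x\notin B_a$, then $\Phi(x,u)$ does not depend on the coordinate $u(a)$.
\end{enumerate}
\end{assumption}

We say that station $a$ is \emph{busy} in state $x$ if $x\in B_a$. The network \eqref{eq:network} satisfies A\ref{a1} with $B_a=\{x:x(a)>0\}$, whatever the routing. For $s\leq n$, let
\begin{align*}
\Phi_{s,n}=\Phi(\cdot,U_n)\circ\cdots\circ\Phi(\cdot,U_{s+1}),
\end{align*}
with $\Phi_{n,n}$ the identity. These random maps are non-decreasing, and $(\Phi_{0,n}(x):n\geq0)$ has the law of $X$ under $P_x$. Set
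\begin{align*}
p_a(n)=P_\one(X_n\in B_a)=\max_{x\in S}P_x(X_n\in B_a),\qquad p(n)=\sup_{a\in A}p_a(n).
\end{align*}

Let $N_a=\sum_{n\geq0}r_a(X_n)$ be the total busy time of station $a$, and put $g_a(x)=E_xN_a$. The function $g_a$ is non-decreasing and vanishes at $\zero$. If $g_a(\one)<\infty$, conditioning on $X_1$ shows that $g_a$ solves \eqref{eq:poisson} for the reward $r_a$. Conversely, any finite-valued non-decreasing function on $S$ is bounded, and \eqref{eq:dynkin} shows that any bounded solution $g$ has $\spn(g)\geq g_a(\one)$. Finally, restart the chain one step after its $j$th visit to $B_a$. The strong Markov property and monotonicity give
\begin{align}
P_\one(N_a\geq j+l)\leq P_\one(N_a\geq j)P_\one(N_a\geq l),\label{eq:nbu}
\end{align}
so that $g_a(\one)\leq j/P_\one(N_a<j)$ for $j\geq1$. These observations yield the following criterion.

\begin{proposition}\label{prop1}
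Assume A\ref{a1}. Poisson's equation for $r_a$ has a bounded solution if and only if $g_a(\one)=\sum_np_a(n)<\infty$, and $g_a$ is then a non-decreasing solution of minimal span. Moreover,
\begin{align*}
K=\sup_{a\in A}g_a(\one)
\end{align*}
is finite if and only if the $N_a$ are finite a.s.\ and form a tight family under $P_\one$.
\end{proposition}

To go further, we must use condition c). The next inequality is a consequence of the generalized H\"older inequality of \citet{Finner}, and it is a relative of the tail bounds for read-$k$ families in \citet{GLSS}. We give the short proof because we need infinitely many variables and a continuum of functions.

\begin{proposition}\label{prop2}
Let $\delta>0$, and let $\mu$ be a probability on $S$ with $\mu(B_a)\leq\delta$ for all $a$. Let $h:S\times[0,1]^A\to\{0,1\}$ be measurable, and suppose that $h(x,u)$ does not depend on $u(a)$ when $x\notin B_a$. If $H=\int h(x,U_1)\mu(dx)$, then for $\theta\geq0$,
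\begin{align*}
E\exp(-\theta H/\delta)\leq\exp\big(-(1-e^{-\theta})EH/\delta\big).
\end{align*}
\end{proposition}

\begin{proof}
Label the stations $1,2,\ldots$, and put $\varphi_0=-\theta h$,
\begin{align*}
\varphi_j(x,u)=\log\int_{[0,1]^j}e^{-\theta h(x,u)}du(1)\cdots du(j),\qquad
\Psi_j(u)=\frac1\delta\int\varphi_j(x,u)\mu(dx).
\end{align*}
Note that $-\theta\leq\varphi_j\leq0$, and that $\varphi_{j-1}(x,\cdot)=\varphi_j(x,\cdot)$ for $x\notin B_j$. The measure $\nu=\delta^{-1}\mu(\cdot\cap B_j)$ has mass at most $1$, so Jensen's inequality gives
\begin{align*}
e^{\Psi_{j-1}(u)-\Psi_j(u)}&=\exp\int\big(\varphi_{j-1}(x,u)-\varphi_j(x,u)\big)\nu(dx)\\
&\leq1-\nu(S)+\int e^{\varphi_{j-1}(x,u)-\varphi_j(x,u)}\nu(dx).
\end{align*}
The integral of the right-hand side over $u(j)$ equals $1$. Since $\Psi_j$ does not depend on $u(j)$, we obtain $Ee^{\Psi_{j-1}(U_1)}\leq Ee^{\Psi_j(U_1)}$.

For each $x$, backward martingale convergence and Kolmogorov's zero-one law show that $\varphi_j(x,U_1)$ converges a.s.\ to
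\begin{align*}
\log Ee^{-\theta h(x,U_1)}=\log\big(1-(1-e^{-\theta})Eh(x,U_1)\big)\leq-(1-e^{-\theta})Eh(x,U_1).
\end{align*}
(If $A$ is finite, the limit is reached at $j=|A|$.) As $\Psi_0(U_1)=-\theta H/\delta$, the result follows from Fubini's theorem and bounded convergence.
\end{proof}

The bound in Proposition \ref{prop2} is the Laplace transform of a Poisson distribution, so iterating it leads to a Poisson branching process. For $0\leq\beta\leq1$, define
\begin{align*}
q_0(\beta)=1,\qquad q_{n+1}(\beta)=1-\exp(-\beta q_n(\beta)).
\end{align*}
For $0<\beta\leq1$, call an integer $T\geq0$ a \emph{$\beta$-record} if
\begin{align*}
p(s)\beta^{-s}\leq p(T)\beta^{-T}\qquad\text{for }s=0,1,\ldots,T.
\end{align*}
Since $p(0)=1$, we have $p(T)>0$ at every record. The following finite horizon comparison is the heart of the argument.

\begin{proposition}\label{prop3}
Assume A\ref{a1}, and let $T$ be a $\beta$-record. Then, for $a\in A$ and $0\leq m\leq T$,
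\begin{align*}
p_a(m)\geq\frac{p_a(T)}{p(T)}\,q_m(\beta).
\end{align*}
\end{proposition}

\begin{proof}
We may assume that $m\geq1$. Let $\mu_s$ be the law of $X_s$ under $P_\one$, and let $\delta_s=\beta^{s-T}p(T)$. Because $T$ is a record, $\mu_s(B_b)\leq\delta_s$ for all $b\in A$ and $s\leq T$. Put
\begin{align*}
Z_s=\frac1{\delta_s}\int r_a(\Phi_{s,T}(x))\mu_s(dx),\qquad0\leq s\leq T.
\end{align*}
Thus $\delta_sZ_s$ is the conditional probability that $\Phi_{0,T}(\one)\in B_a$ given $U_{s+1},\ldots,U_T$, and $Z_T$ is the constant $\kappa=p_a(T)/p(T)\in[0,1]$.

Fix $s<T$ and condition on $U_{s+2},\ldots,U_T$. By condition c), Proposition \ref{prop2} applies to $\mu_s$, $\delta_s$, and
\begin{align*}
h(x,u)=r_a\big(\Phi_{s+1,T}(\Phi(x,u))\big),
\end{align*}
with $U_{s+1}$ in place of $U_1$. Here $H=\delta_sZ_s$. Since $\mu_sP=\mu_{s+1}$, the conditional mean of $H$ is $\delta_{s+1}Z_{s+1}=\beta\delta_sZ_{s+1}$. Hence
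\begin{align}
Ee^{-\theta Z_s}\leq E\exp\big(-\beta(1-e^{-\theta})Z_{s+1}\big).\label{eq:laplace}
\end{align}
Use \eqref{eq:laplace} at $s=T-m$ with $\theta\to\infty$, and at the subsequent values of $s$ with $\theta=\beta q_0(\beta),\ldots,\beta q_{m-2}(\beta)$. This gives
\begin{align*}
\Pr(Z_{T-m}=0)&\leq Ee^{-\beta q_0(\beta)Z_{T-m+1}}\leq\cdots\leq Ee^{-\beta q_{m-1}(\beta)Z_T}\\
&=(1-q_m(\beta))^\kappa\leq1-\kappa q_m(\beta).
\end{align*}
On the other hand, if $\Phi_{T-m,T}(\one)\notin B_a$, then monotonicity implies that $\Phi_{T-m,T}(x)\notin B_a$ for every $x$, so that $Z_{T-m}=0$. Therefore $1-p_a(m)\leq\Pr(Z_{T-m}=0)$, which completes the proof.
\end{proof}

We need some estimates for $q_n$. The identity $(1-e^{-q})^{-1}=\frac12+\frac12\coth(q/2)$ and the bounds $1/y\leq\coth y\leq1/y+y/3$ show that
\begin{align*}
\frac12\leq\frac1{q_{n+1}(1)}-\frac1{q_n(1)}\leq\frac12+\frac{q_n(1)}{12}.
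\end{align*}
Summing the first inequality, and inserting the result in the second, we find that
\begin{align}
\frac{2}{n+2+\frac13\log(n+1)}\leq q_n(1)\leq\frac2{n+2}.\label{eq:q}
\end{align}
The concavity of $1-e^{-q}$ and induction give $q_n(\beta)\geq\beta^nq_n(1)$. So, for an integer $L\geq1$,
\begin{align}
\sum_{n=0}^Lq_n(e^{-1/L})&\geq\sum_{n=0}^L\Big(1-\frac nL\Big)q_n(1)\nonumber\\
&\geq\sum_{n=0}^L\frac2{n+2}-\frac23\sum_{j=2}^\infty\frac{\log j}{j^2}-2\ \geq\ 2\log\frac{L+3}2-3.\label{eq:qsum}
\end{align}
We can now prove our main result.

\begin{theorem}\label{thm1}
Suppose that $X$ satisfies A\ref{a1}, and let $\lambda=\limsup_np(n)^{1/n}$. Then
\begin{align}
p(n)\geq q_n(\lambda)\quad(n\geq0),\qquad K\geq\sum_{n=0}^\infty q_n(\lambda).\label{eq:lower}
\end{align}
If $K<\infty$, then
\begin{align}
p(n)\leq\exp\Big(1-\frac{n}{9e^{K/2}}\Big)\quad(n\geq0).\label{eq:upper}
\end{align}
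Furthermore, the following are equivalent:
\begin{enumerate}[label=\roman*)]
\item Poisson's equation has non-decreasing solutions for the rewards $r_a$ $(a\in A)$ with uniformly bounded spans;
\item the total busy times $N_a$ $(a\in A)$ are finite a.s.\ and tight under $P_\one$;
\item $p(n)<q_n(1)$ for some $n$;
\item $\lambda<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T$ be a $\beta$-record. In Proposition \ref{prop3}, we may choose $a$ so that $p_a(T)/p(T)$ is arbitrarily close to $1$, and the same $a$ serves for all $m\leq T$. Consequently,
\begin{align}
p(m)\geq q_m(\beta)\quad(m\leq T),\qquad K\geq\sum_{m=0}^Tq_m(\beta).\label{eq:record}
\end{align}
If $\lambda=0$, then \eqref{eq:lower} is trivial. Otherwise, take $0<\beta<\lambda$. The sequence $p(n)\beta^{-n}$ is unbounded, so there are infinitely many $\beta$-records. Letting $T\to\infty$ and then $\beta\uparrow\lambda$ in \eqref{eq:record} proves \eqref{eq:lower}, since each $q_m$ is continuous and non-decreasing.

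Suppose next that $K<\infty$, and put $L=\lfloor9e^{K/2}\rfloor$ and $\beta=e^{-1/L}$. Because $2\log(9/2)>3$, the right-hand side of \eqref{eq:qsum} exceeds $K$. By \eqref{eq:record}, every $\beta$-record is therefore smaller than $L$. For any $n$, the maximum of $p(s)\beta^{-s}$ over $s\leq n$ is attained at a record, so $p(n)\beta^{-n}\leq\beta^{-L}=e$. This proves \eqref{eq:upper}.

By Proposition \ref{prop1}, each of i) and ii) says that $K<\infty$. This implies iv) by \eqref{eq:upper}, and it follows from iv) because $K\leq\sum_np(n)$. Finally, iii) implies iv) by \eqref{eq:lower}, and iv) implies iii) by \eqref{eq:q}.
\end{proof}

Condition iii) is a test for solvability that involves only a single finite horizon. Theorem \ref{thm1} is also informative for finite networks. Suppose that $A$ is finite and that $\zero$ is the only state with no busy station, and let $\tau$ be the hitting time of $\zero$. The obvious bound is $E_x\tau\leq|A|K$. But $P_x(\tau>n)\leq\min(1,|A|p(n))$, so \eqref{eq:upper} gives
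\begin{align*}
E_x\tau\leq1+9e^{K/2}(2+\log|A|).
\end{align*}

To see that the theorem is sharp, fix $\beta\in(0,1]$, and let $A$ be the infinite rooted tree in which every vertex has $\Delta\geq2$ children. Each vertex holds at most one job. In each period, every job moves to the parent vertex with probability $\beta/\Delta$ and otherwise leaves; a job at the root always leaves. This is an instance of \eqref{eq:network}, and
\begin{align*}
p(n+1)=1-\big(1-\beta p(n)/\Delta\big)^\Delta.
\end{align*}
It follows that $p(n)\to0$ and $p(n+1)/p(n)\to\beta$, so $\lambda=\beta$. As $\Delta\to\infty$, we have $p(n)\to q_n(\beta)$. If $\beta<1$, the bound $p(n)\leq\beta^n$ also gives $K\to\sum_nq_n(\beta)$. Thus neither inequality in \eqref{eq:lower} can be improved. Now take $\beta=1-1/L$ for an integer $L\geq2$. Using \eqref{eq:q} for $n\leq L$ and $q_{n+1}(\beta)\leq\beta q_n(\beta)$ thereafter, we get $\sum_nq_n(\beta)\leq2\log(L+1)+2$. For large $\Delta$, therefore,
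\begin{align*}
(1-\lambda)^{-1}=L\geq e^{(K-3)/2}-1,
\end{align*}
so the time scale in \eqref{eq:upper} is optimal up to a constant factor.

We turn next to lattice systems, for which A\ref{a1} follows from stochastic monotonicity. Let $\Lambda$ be a countable set of sites, and let $S=\{0,\ldots,M\}^\Lambda$ with $M\geq1$. Put
\begin{align*}
\rho_i(n)=P_\one(X_n(i)\neq0),\qquad\rho(n)=\sup_{i\in\Lambda}\rho_i(n),\qquad\tilde K=\sup_{i\in\Lambda}\sum_{n=0}^\infty\rho_i(n).
\end{align*}
When $X$ is stochastically monotone and $\zero$ is absorbing, the argument for Proposition \ref{prop1} shows that $\tilde K$ is the least uniform bound on the spans of solutions for the rewards $I(x(i)\neq0)$.

\begin{theorem}\label{thm2}
Suppose that $X$ is a stochastically monotone Markov chain on $\{0,\ldots,M\}^\Lambda$ for which $\zero$ is absorbing. Suppose also that the coordinates of $X_1$ are independent under each $P_x$, and that the law of each depends on at most $k\geq1$ coordinates of $x$. If $\tilde K<\infty$, then
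\begin{align*}
\rho(n+1)\leq\exp\Big(1-\frac{n}{9e^{k\tilde K/2}}\Big)\quad(n\geq0).
\end{align*}
If $\tilde K=\infty$, then $\rho(n)\geq q_n(1)/k$ for all $n\geq0$.
\end{theorem}

\begin{proof}
Let $D_i$ be a non-empty set of at most $k$ sites whose values determine the law of $X_1(i)$. Take $A=\Lambda$, and let $B_i$ be the set of states that do not vanish on $D_i$. At each site we use the quantile coupling employed by \citet{GIa}, namely
\begin{align*}
\Phi(x,u)(i)=\min\{z\in\{0,\ldots,M\}:P_x(X_1(i)\leq z)\geq u(i)\}.
\end{align*}
This is non-decreasing in $x$, and it equals $0$ for $x\notin B_i$. So A\ref{a1} holds, with $\rho(n+1)\leq p(n)\leq k\rho(n)$ and $K\leq k\tilde K$. The first claim follows from \eqref{eq:upper}. If $\tilde K=\infty$, then $p$ is not summable, so $\lambda=1$ and \eqref{eq:lower} applies.
\end{proof}

We now develop the theory in continuous time. Let $\Sigma$ be a finite partially ordered set with a least element $0$ and a different greatest element, and let $S=\Sigma^\Lambda$. Let $(f_a:a\in A)$ be a countable family of maps from $S$ to $S$. The process $X=(X_t:t\geq0)$ jumps from $x$ to $f_a(x)$ at rate $c_a\geq0$. We impose the following conditions.

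\begin{assumption}\label{a2}
There exist $k\geq1$, $c>0$, and non-empty sets $D_a\subseteq\Lambda$ such that
\begin{enumerate}[label=\alph*)]
\item $f_a$ is non-decreasing and $f_a(\zero)=\zero$;
\item $f_a$ changes only the coordinates in $D_a$, and their new values depend only on the coordinates in $D_a$;
\item $|D_a|\leq k$ for all $a\in A$, and $\sum_{a:\,i\in D_a}c_a\leq c$ for all $i\in\Lambda$.
\end{enumerate}
\end{assumption}

Every attractive finite range spin system with bounded rates on a graph of bounded degree is of this form, provided that $\zero$ is absorbing. To see this, write each birth and death rate as a positive combination of the indicators of its upper level sets.

We recall the standard construction of $X$. Let $\eta$ be a Poisson process on $A\times(0,\infty)$ with intensity $c_a\,dt$ on $\{a\}\times(0,\infty)$. A point $(a,t)\in\eta$ is an instruction to apply $f_a$ at time $t$. To find the state on a set $D$ of at most $k$ sites at time $t$, we \emph{explore} backwards to an earlier time $s$. Start with $V=D$. Whenever a point $(b,v)\in\eta$ with $D_b\cap V\neq\emptyset$ is met, call it \emph{relevant} and replace $V$ by $V\cup D_b$. After $J$ relevant points have been found, $|V|\leq k(J+1)$, and the next one arrives at rate at most $ck(J+1)$. So $J+1$ is dominated by a Yule process of rate $ck$, and the exploration is a.s.\ finite. The state on $D$ at time $t$ is obtained by applying the relevant maps to the state on the final set $V$ at time $s$. This defines non-decreasing random maps $\Phi_{s,t}$, and $X_t=\Phi_{0,t}(X_0)$.

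Define $\rho_i(t)$ and $\rho(t)$ as before, and put $\tilde K=\sup_i\int_0^\infty\rho_i(t)dt$. Each $\rho_i$ is non-increasing, because $\Phi_{0,s+t}(\one)\leq\Phi_{s,s+t}(\one)$. We interpret Poisson's equation in the integrated form
\begin{align}
E_x\int_0^tr_c(X_s)ds=g(x)-E_xg(X_t),\qquad t\geq0.\label{eq:poissonc}
\end{align}
Once again, $\tilde K$ is the least uniform bound on the spans of solutions for the rewards $I(x(i)\neq0)$.

Theorem \ref{thm1} does not apply directly to $(X_n:n\in\mathbb{Z}_+)$, since activity can travel arbitrarily far in one unit of time. We replace Proposition \ref{prop2} by a second moment estimate, in the spirit of the bounds of \citet{SS} on Fourier coefficients of functions whose inputs are rarely read. For a bounded function $F$ of $\eta$, let $\nabla_zF(\eta)=F(\eta\cup\{z\})-F(\eta)$. For a finite set $\sigma=\{z_1,\ldots,z_n\}$, let $\nabla_\sigma=\nabla_{z_1}\cdots\nabla_{z_n}$ and $\hat F(\sigma)=E\nabla_\sigma F$. Write $dz$ for the intensity of $\eta$, and put
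\begin{align*}
\int\psi(\sigma)d\sigma=\psi(\emptyset)+\sum_{n=1}^\infty\frac1{n!}\int\psi(\{z_1,\ldots,z_n\})dz_1\cdots dz_n.
\end{align*}
It is immediate from this definition that, for $\psi\geq0$,
\begin{align}
\iint\psi(\xi,\sigma)d\xi\,d\sigma=\int\sum_{\xi\subseteq\zeta}\psi(\xi,\zeta\setminus\xi)d\zeta.\label{eq:split}
\end{align}
We use two results from \citet[Chapters 4 and 18]{LP}. The Fock space isometry states that for bounded functions $F$ and $G$ of $\eta$,
\begin{align}
EFG=\int\hat F(\sigma)\hat G(\sigma)d\sigma.\label{eq:fock}
\end{align}
The Mecke formula states that for $\psi\geq0$, the expected sum of $\psi(z_1,\ldots,z_n;\eta)$ over ordered $n$-tuples of distinct points of $\eta$ is $\int E\psi(z_1,\ldots,z_n;\eta\cup\{z_1,\ldots,z_n\})dz_1\cdots dz_n$.

\begin{theorem}\label{thm3}
Suppose that $X$ satisfies A\ref{a2}. There is a finite constant $C$, depending only on $k$ and $c$, with the following properties. If $\tilde K<\infty$, then
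\begin{align*}
\rho(t)\leq\exp\Big(2-\frac{t}{Ce^{C\tilde K}}\Big)\quad(t\geq0).
\end{align*}
If $\tilde K=\infty$, then
\begin{align}
\rho(t)\geq\frac1{C(1+t)}\quad(t\geq0).\label{eq:lowerc}
\end{align}
\end{theorem}

\begin{proof}
Rescale time so that $ck=\log2$, and put $\alpha=104k$. We will show that for every site $i$ and all integers $0\leq m\leq T$,
\begin{align}
\rho_i(T)\leq\rho_i(m)\Big(\rho_i(T)+\alpha\sum_{s=T-m}^{T-1}\rho(s)\Big).\label{eq:key}
\end{align}
Let us first deduce the theorem from this. Let $T$ be a $\beta$-record of the sequence $(\rho(n):n\in\mathbb{Z}_+)$. The last factor in \eqref{eq:key} is then at most $\rho(T)\beta^{-m}(1+\alpha m)$. Choosing $i$ with $\rho_i(T)/\rho(T)$ close to $1$, we obtain
\begin{align}
\rho(m)\geq\frac{\beta^m}{1+\alpha m}\quad(m\leq T),\qquad\tilde K\geq\sum_{m=1}^T\frac{\beta^m}{1+\alpha m}.\label{eq:recordc}
\end{align}
If $\tilde K=\infty$, then $\sum_n\rho(n)=\infty$, so there are infinitely many $\beta$-records for each $\beta<1$. Hence $\rho(m)\geq1/(1+\alpha m)$ for all $m$, and \eqref{eq:lowerc} follows since $\rho(t)\geq\rho(\lceil t\rceil)$. If $\tilde K<\infty$, take $L=\lfloor\exp(e(1+\alpha)\tilde K)\rfloor$ and $\beta=e^{-1/L}$. For $T\geq L$, the sum in \eqref{eq:recordc} is at least $\log(L+1)/(e(1+\alpha))>\tilde K$. So all records are smaller than $L$. As in Theorem \ref{thm1}, $\rho(n)\leq e^{1-n/L}$ for integers $n$, whence $\rho(t)\leq e^{2-t/L}$.

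It remains to prove \eqref{eq:key}. Restrict $\eta$ to times in $(0,T]$, and write $X_t=\Phi_{0,t}(\one)$. Let $F=I(X_T(i)\neq0)$, and let $G$ be the conditional expectation of $F$ given the points of $\eta$ with times in $(T-m,T]$. By monotonicity, $G$ vanishes unless $\Phi_{T-m,T}(\one)(i)\neq0$, an event of probability $\rho_i(m)$. The Cauchy--Schwarz inequality therefore gives
\begin{align*}
\rho_i(T)^2=(EG)^2\leq\rho_i(m)EG^2.
\end{align*}
We have $\hat G(\sigma)=\hat F(\sigma)$ if all the points of $\sigma$ have times in $(T-m,T]$, and $\hat G(\sigma)=0$ otherwise. So, by \eqref{eq:fock},
\begin{align*}
EG^2=\rho_i(T)^2+\sum_{s=T-m}^{T-1}W_s,
\end{align*}
where $W_s$ is the integral of $\hat F(\sigma)^2$ over the non-empty sets $\sigma$ whose earliest point has its time in $(s,s+1]$. (Sets with two points at the same time have measure zero, and we ignore them.) Thus \eqref{eq:key} will follow from
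\begin{align}
W_s\leq\alpha\rho(s)\rho_i(T).\label{eq:W}
\end{align}

Let $\sigma$ have earliest point $(a,t)$, where $s<t\leq s+1$. Let $\chi$ be the indicator that $X_{t-}$ does not vanish on $D_a$. It depends only on the points of $\eta$ before time $t$. If $\chi=0$, then $f_a(X_{t-})=X_{t-}$, so adding $(a,t)$ to $\eta$ has no effect, whichever later points are added as well. Hence $\nabla_\sigma F=\chi\nabla_\sigma F$, and \eqref{eq:fock} gives
\begin{align*}
\hat F(\sigma)=E\chi\nabla_\sigma F=\int_{\xi<t}\hat\chi(\xi)\hat F(\xi\cup\sigma)d\xi,
\end{align*}
where $\xi<t$ means that all the points of $\xi$ have times before $t$. Let $\Gamma=A\times(s,t)$ and $w(j)=(j+1)(j+2)$. By the Cauchy--Schwarz inequality,
\begin{align}
\hat F(\sigma)^2\leq\int w(|\xi\cap\Gamma|)\hat\chi(\xi)^2d\xi\ \cdot\int_{\xi<t}\frac{\hat F(\xi\cup\sigma)^2}{w(|\xi\cap\Gamma|)}d\xi.\label{eq:cs}
\end{align}

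We claim that the first factor in \eqref{eq:cs} is at most $\alpha\rho(s)$. Since $w(j)=2+4j+j(j-1)$, it follows from \eqref{eq:split} and \eqref{eq:fock} that this factor equals
\begin{align}
2E\chi+4\int_\Gamma E(\nabla_y\chi)^2dy+\int_\Gamma\int_\Gamma E(\nabla_y\nabla_z\chi)^2dy\,dz.\label{eq:energy}
\end{align}
Explore backwards from $D_a$ through the time interval $(s,t)$. Let $J$ be the number of relevant points, $V$ the final set, and $O$ the event that $X_s$ does not vanish on $V$. Then $\chi\leq I(O)$. Deleting a point of $\Gamma$ that is not relevant leaves $\chi$ unchanged. Adding points of $\Gamma$ leaves $X_s$ unchanged, and can only enlarge $V$ and the set of relevant points. It follows that $\nabla_y\chi=0$ unless, for the configuration $\eta\cup\{y\}$, the point $y$ is relevant and $O$ occurs. Likewise, $\nabla_y\nabla_z\chi=0$ unless, for $\eta\cup\{y,z\}$, both $y$ and $z$ are relevant and $O$ occurs. Also, $|\nabla_y\chi|\leq1$ and $|\nabla_y\nabla_z\chi|\leq2$. By the Mecke formula, \eqref{eq:energy} is at most
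\begin{align*}
E\big(2+4J+4J(J-1)\big)I(O)\leq4E(J+1)^2I(O).
\end{align*}
Now $X_s$ is independent of $(J,V)$, so $\Pr(O\mid J,V)\leq|V|\rho(s)\leq k(J+1)\rho(s)$. Because $ck=\log2$ and $t-s\leq1$, the Yule comparison shows that $J+1$ is dominated by a geometric random variable on $\{1,2,\ldots\}$ with mean $2$, whose third moment is $26$. So \eqref{eq:energy} is at most $104k\rho(s)$, as claimed.

Finally, we integrate the second factor in \eqref{eq:cs} over the sets $\sigma$ that contribute to $W_s$, and apply \eqref{eq:split} with $\zeta=\xi\cup\sigma$. For a given $\zeta$, there is one admissible pair $(\xi,\sigma)$ for each point of $\zeta$ with time in $(s,s+1]$, that point being the earliest point of $\sigma$. As we run through these points in order, $|\xi\cap\Gamma|$ takes the values $0,1,2,\ldots$. Since $\sum_{j\geq0}1/w(j)=1$,
\begin{align*}
W_s\leq\alpha\rho(s)\int\hat F(\zeta)^2d\zeta=\alpha\rho(s)EF^2=\alpha\rho(s)\rho_i(T).
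\end{align*}
This is \eqref{eq:W}, and the theorem is proved.
\end{proof}

For translation invariant systems, no uniformity over sites needs to be assumed, and the dichotomy takes a particularly simple form.

\begin{theorem}\label{thm4}
Suppose that $X$ satisfies A\ref{a2} with $\Lambda=\mathbb{Z}^d$, and that the maps and their rates are translation invariant. Then exactly one of the following holds:
\begin{enumerate}[label=\roman*)]
\item The density $\rho(t)$ decays exponentially. Poisson's equation \eqref{eq:poissonc} has a bounded solution for every reward that depends on finitely many sites, and a non-decreasing one if the reward is also non-decreasing. From every initial state, each site is a.s.\ empty at all large times.
\item The density satisfies \eqref{eq:lowerc}. Poisson's equation has no bounded solution for the reward $I(x(0)\neq0)$. Under $P_\one$, each site is a.s.\ occupied for an infinite total time.
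\end{enumerate}
If the maps fall into finitely many translation classes, then the set of rate vectors for which ii) holds is closed. In particular, ii) then holds at every critical point, that is, at every boundary point of the set of rate vectors for which $\lim_t\rho(t)>0$.
\end{theorem}

\begin{proof}
Here $\rho_i=\rho$ for all $i$. If $\tilde K<\infty$, then $\rho$ decays exponentially by Theorem \ref{thm3}, and $g(x)=\int_0^\infty E_xr_c(X_t)dt$ is the required solution. An occupied site is left untouched for one unit of time with probability at least $e^{-c}$. So the probability that a given site is occupied at some time in $[n,n+1]$ is at most $e^c\rho(n+1)$, and the Borel--Cantelli lemma completes the proof of i).

If $\tilde K=\infty$, then Theorem \ref{thm3} gives \eqref{eq:lowerc}, and \eqref{eq:poissonc} rules out a bounded solution. Let $N$ be the total occupation time of a site. As in \eqref{eq:nbu}, $P_\one(N>s+t)\leq P_\one(N>s)P_\one(N>t)$. Since $E_\one N=\infty$, this forces $N=\infty$ a.s. (A similar zero-one law for coalescing random walks appears in \citealp{BFGJK}.)

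For the last assertions, note that $\rho(t)$ is continuous in the rates for fixed $t$. Indeed, nearby systems can be obtained by thinning a single Poisson process with larger rates, and the exploration of that process meets only finitely many relevant points. The constant $C$ can be chosen uniformly on bounded sets of rates, so \eqref{eq:lowerc} passes to limits and excludes i). Clearly, ii) holds whenever $\lim_t\rho(t)>0$.
\end{proof}

Coalescing random walks on $\mathbb{Z}^d$ satisfy A\ref{a2}, and for $d\geq3$ \citet{BG} show that $t\rho(t)$ converges to a finite positive constant. So the order of \eqref{eq:lowerc} is optimal.

We close with two examples, which show that neither the bound $k$ nor the absorbing state can be removed from Theorem \ref{thm2}. For the first, take a rooted tree in which every vertex has children labeled $1,2,\ldots$, and let $M=1$. In each period, each vertex independently draws an integer $\nu$ with generating function $z+\frac23(1-z)^{3/2}$, and becomes occupied if and only if one of its first $\nu$ children was occupied. Then $\rho(n+1)=\rho(n)-\frac23\rho(n)^{3/2}$, so $\rho(n)\sim9/n^2$. Thus $\tilde K<\infty$, although the decay is not exponential.

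For the second, take for each $\ell\geq2$ a binary tree of depth $\ell+\ell^2$. Every vertex carries a \emph{gate}, which in each period is independently set to $1$ with probability $3/4$ and to $0$ otherwise. Every vertex $v$ of depth at least $\ell$ also carries a $\{0,1\}$-valued \emph{signal}. Its new value is the larger of the signals of its children (or $0$ at a leaf), multiplied by the gate $\ell$ levels above $v$. The gates and signals of all these trees form a chain that meets the hypotheses of Theorem \ref{thm2} with $k=3$, except that $\zero$ is not absorbing. Its stationary distribution has independent gates and no signals.

Under $P_\one$, the signal at $v$ equals $1$ at time $n\geq1$ exactly when there is a descending path $v=v_0,\ldots,v_n$ such that, for each $j<n$, the gate $\ell$ levels above $v_j$ equals $1$ at time $n-1-j$. This requires $n\leq\ell^2$, and the gates with $j\leq\ell$ do not depend on the path. So the probability is at most $(3/4)^{\sqrt n-1}$. It follows that, for each coordinate reward centered at its stationary mean, the series $\sum_jE_xr_c(X_j)$ is a non-decreasing solution of Poisson's equation, and these solutions have uniformly bounded spans. But if $v$ has depth $\ell$ and $n=\ell^2$, the gates with $j>\ell$ form an independent percolation on the subtree below $v$, and a branching process with Binomial$(2,3/4)$ offspring survives with probability $8/9$. The signal at $v$ then equals $1$ with probability at least $\frac89(3/4)^{\sqrt n+1}$, so convergence is not uniformly exponential. This example is neither translation invariant nor of finite range, and we make no claim about the best exponent in Holley's theorem for systems without an absorbing state.

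\begin{thebibliography}{99}

\bibitem[Benjamini et~al.(2016)]{BFGJK}
Benjamini, I., Foxall, E., Gurel-Gurevich, O., Junge, M., and Kesten, H. (2016). Site recurrence for coalescing random walk. \emph{Electronic Communications in Probability}, 21. arXiv:1510.04721.

\bibitem[B\'erard et~al.(2025)]{BDM}
B\'erard, J., Dembin, B., and Mar\^ech\'e, L. (2025). Sharpness for monotone absorbing interacting particle systems. arXiv:2510.11424.

\bibitem[Bramson and Griffeath(1980)]{BG}
Bramson, M. and Griffeath, D. (1980). Asymptotics for interacting particle systems on $\mathbb{Z}^d$. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 53, 183--196.

\bibitem[Finner(1992)]{Finner}
Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{The Annals of Probability}, 20, 1893--1901.

\bibitem[Gavinsky et~al.(2015)]{GLSS}
Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms}, 47, 99--108.

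\bibitem[Glynn and Infanger(2022a)]{GIa}
Glynn, P.~W. and Infanger, A. (2022a). Solutions of Poisson's equation for stochastically monotone Markov chains. arXiv:2202.10578.

\bibitem[Glynn and Infanger(2022b)]{GIb}
Glynn, P.~W. and Infanger, A. (2022b). Solving Poisson's equation: Existence, uniqueness, martingale structure, and CLT. arXiv:2202.10404.

\bibitem[Hartarsky(2022)]{Hartarsky}
Hartarsky, I. (2022). Bootstrap percolation, probabilistic cellular automata and sharpness. \emph{Journal of Statistical Physics}, 187. arXiv:2112.01778.

\bibitem[van~der Hofstad et~al.(2007)]{HHS}
van~der Hofstad, R., den Hollander, F., and Slade, G. (2007). The survival probability for critical spread-out oriented percolation above $4+1$ dimensions. I. Induction. \emph{Probability Theory and Related Fields}, 138, 363--389.

\bibitem[Holley(1985)]{Holley}
Holley, R. (1985). Possible rates of convergence in finite range, attractive spin systems. \emph{Contemporary Mathematics}, 41, 215--234.

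\bibitem[Last and Penrose(2017)]{LP}
Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Schramm and Steif(2010)]{SS}
Schramm, O. and Steif, J.~E. (2010). Quantitative noise sensitivity and exceptional times for percolation. \emph{Annals of Mathematics}, 171, 619--672.

\end{thebibliography}

\end{document}
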